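# Perfectly Private Coded Computing for General Functions: Optimal Rate and Fundamental Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Coded computing protects a distributed computation against slow, malicious and curious workers. Lagrange coded computing gives all three protections for polynomials over finite fields. Schemes for general real functions give the first two, but their private variants leak information. We construct a scheme over the reals with zero leakage and determine its optimal rate. Suppose that $K$ inputs in $\mathbb R^d$ are processed by $N$ workers, of which $S$ straggle, $A$ are adversarial and any $T$ may collude. For bounded analytic functions in high dimension, the best mean squared error under perfect privacy is
$$\exp\Big(-\Theta\Big(\frac{N-S-2A}{K+T}\Big)\Big).$$
The lower bound covers all nonlinear randomized schemes. If $N-S-2A=\Omega(N)$, any fixed accuracy needs only $\mathcal O(\log Nd)$ bits of precision per worker, which is also optimal. For polynomials, we reach the threshold of Lagrange coded computing up to an arbitrarily small fraction of the workers, again with logarithmic precision. Finally, a Denjoy–Carleman smoothness class can be computed privately by a dimension-independent number of workers if and only if it is quasi-analytic. The scheme combines band-limited random masks with a Riemann surface glued along an expander graph.

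## 1 Introduction

In coded computing, a master node wants the values $f(\mathbf x_1),\dots,f(\mathbf x_K)$. It sends combinations of the inputs to $N$ workers, each worker applies $f$, and the master decodes the replies. The benchmark is Lagrange coded computing (`LCC`) [4]. For a polynomial of degree $D$ over a finite field, it tolerates $S$ stragglers and $A$ adversaries, and reveals nothing to any $T$ workers, provided that
$$N\ge D(K+T-1)+S+2A+1.\tag{1}$$

Machine learning calls for functions that are real-valued, non-polynomial and evaluated in finite precision. Moradi, Tahmasebi and Maddah-Ali [1] addressed this setting with `LeTCC`, which chooses the encoder and decoder by minimizing a bound on an end-to-end loss. They proved the rate $\mathcal O(S^3N^{-3})$ and left Byzantine robustness and privacy open. Robustness has since been studied in [3].

Privacy is much less understood. The existing real-valued schemes have positive leakage, even for polynomials [6–10]. The error bound of analog `LCC` also contains a factor $N^{S+\mathcal O(1)}$, which costs about $S\log N$ bits [6]. To our knowledge, it was not known which real functions can be computed privately, or with how many workers.

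> **Objective:** Find the counterpart of (1) for general real functions, with perfect privacy and finite precision, and prove that it is optimal.

**Contributions:**

- We show that $S+2A+\mathcal O((K+T)\log(1/\epsilon))$ workers compute every bounded analytic function to accuracy $\epsilon$ with perfect privacy, in every dimension. When $S+2A\le(1-\Omega(1))N$, polylogarithmic precision suffices (Theorem 1).
- We prove that in high dimension every scheme needs this many workers, up to the constant in the last term. We also prove a lower bound on precision, which is tight for each fixed small $\epsilon$ (Theorem 2).
- For real polynomials, we come within $\gamma N$ workers of (1), for any $\gamma>0$. The noise is amplified only polynomially in $Nd$ (Theorem 3).
- We identify quasi-analyticity as the exact boundary of private computing. In particular, the class of functions with two bounded derivatives, used in [1–3], requires $e^{\Omega(d)}$ workers (Theorem 4).

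## 2 Preliminaries and Problem Definition

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, and $\mathbb B$ for the closed Euclidean unit ball of $\mathbb R^d$. For a square matrix, $\|\cdot\|$ is the larger of the $\ell_1$ and $\ell_\infty$ operator norms. For a vector of polynomials $g$, $\|g\|$ is the largest modulus of a coefficient. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

### 2.2 Problem Setting

The master holds $\mathbf x_1,\dots,\mathbf x_K\in\mathbb B$. Using private randomness, it sends a coded point $\tilde{\mathbf x}_j\in\mathbb B$ to each worker $j\in[N]$. At most $S$ workers do not reply, and at most $A$ reply arbitrarily. Every other worker returns a value $y_j$ with
$$|y_j-f(\tilde{\mathbf x}_j)|\le\eta .$$
Thus $\log_2(1/\eta)$ is the workers' precision in bits. A *fault pattern* is any choice of the missing replies, the false replies and the noise. We set
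$$N_0:=N-S-2A,$$
and assume $N_0\ge1$ and $T\ge1$.

The master outputs estimates $\hat f_1,\dots,\hat f_K$. A scheme may use the data and the master's randomness in any way, but it accesses $f$ only through the replies. It is **$T$-private** if the joint law of any $T$ or fewer coded points is the same for all data. We take $f$ scalar-valued, since vector outputs can be decoded coordinatewise.

For $0<\rho\le1$, let $\mathcal A_\rho$ be the class of real functions on $\mathbb B$ that extend holomorphically, with modulus at most $1$, to
$$\mathbb B_\rho:=\{\mathbf x+\mathbf w:\ \mathbf x\in\mathbb B,\ \mathbf w\in\mathbb C^d,\ \|\mathbf w\|_2<\rho\}.$$
After scaling, every function that is real-analytic near $\mathbb B$ lies in some $\mathcal A_\rho$. Examples include networks built from affine maps, tanh, GELU and softmax attention.

## 3 Proposed Framework

The encoder of `LeTCC` is a function on an interval. Ours is a function on a Riemann surface with $n$ sheets and $m$ workers per sheet. We assume for now that $N=nm$.

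**The surface.** Take a bounded-degree expander on $[n]$ (see [22]) and split its edges into $r$ matchings. View these as involutions $\sigma_1,\dots,\sigma_r$ that fix unmatched vertices, and also as permutation matrices. Then
$$W:=\frac1{2r}\sum_{i=1}^r(I+\sigma_i)$$
has Euclidean operator norm at most $\lambda_0<1$ on vectors with zero sum. Both $r$ and $\lambda_0$ are absolute constants.

Fix real numbers $c_1,\dots,c_r$ and $s>0$ such that the discs $|z-c_i|\le4s$ are disjoint and lie in $|z|<1/2$. Let $\tau<s$ be a small absolute constant. Cut $n$ copies of the Riemann sphere along the slits $[c_i-\tau,c_i+\tau]$. Glue the upper side of slit $i$ on sheet $v$ to its lower side on sheet $\sigma_i(v)$. This gives a compact connected Riemann surface $\Sigma$.

We write the points of $\Sigma$ as $(v,z)$, and let $\Sigma_R$ be the part where $|z|<R$. A function on $\Sigma$ is identified with the column vector of its $n$ branches, and a map into $\mathbb C^d$ with an $n\times d$ matrix. Let $\mathcal L_J$ be the space of meromorphic functions whose poles lie over $z=\infty$ and have order at most $J$. Under pointwise multiplication, $\mathcal L_J\mathcal L_{J'}\subseteq\mathcal L_{J+J'}$. Put
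$$p(z):=\prod_{i=1}^r\big((z-c_i)^2-\tau^2\big),\qquad q:=2r,\qquad\beta_j:=2+j/m .$$
The *worker points* are $(v,\beta_j)$ for $v\in[n]$ and $j\in[m]$. Lemma 1 in Appendix A constructs an $n\times n$ matrix function $\Phi(z)$, close to $I$ for $|z|\ge1$, whose columns serve as a basis for functions on $\Sigma$.

**The randomization.** Fix a real Schwartz function $\theta$ whose Fourier transform equals $1$ on $[-1,1]$. Choose $C_\theta$ with $|\theta'(t-t')|\le C_\theta/(1+t^2)$ for all $|t'|\le1$. For $|x|\le1$ and $0<\zeta\le1$, define
$$\nu_x:=\frac1{1+\pi C_\theta\zeta}\Big(\delta_x+\Big[\zeta\theta(\zeta t)-\zeta\theta(\zeta t-\zeta x)+\frac{C_\theta\zeta^2}{1+\zeta^2t^2}\Big]dt\Big).\tag{2}$$
The bracket is nonnegative by the mean value theorem, and its integral is $\pi C_\theta\zeta$. So $\nu_x$ is a probability measure with mass $1-\mathcal O(\zeta)$ at $x$.

The scheme has integer parameters $b\ge K/n$, $\ell$ and $J$, and real points $\alpha_1,\dots,\alpha_b\ge6$. It also uses scalar functions $\psi_1,\dots,\psi_b,\omega$, holomorphic on a disc about $0$ containing the $\alpha_i$. These are real on the real axis, are divisible by $p$, and satisfy $\psi_i(\alpha_j)=\delta_{ij}$ and $\omega(\alpha_j)=0$.

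1. **Encoding Layer:** The master replaces each coordinate $x$ of each input by an independent sample from $\nu_x$. It arranges the resulting vectors as rows of $n\times d$ matrices $\mathbf X_1,\dots,\mathbf X_b$, padded with zeros. It draws $n\times d$ masks $\mathbf Z_0,\dots,\mathbf Z_{\ell-1}$ with independent entries of density $(1-\cos t)/(\pi t^2)$. The encoder function is
$$\mathbf u(z):=\sum_{i=1}^b\psi_i(z)\Phi(z)\Phi(\alpha_i)^{-1}\mathbf X_i+\omega(z)\Phi(z)\sum_{i=0}^{\ell-1}\mathbf Z_iz^i.\tag{3}$$
Worker $(v,j)$ receives the Euclidean projection onto $\mathbb B$ of $\mathbf u(v,\beta_j)$, which is row $v$ of $\mathbf u(\beta_j)$. Note that $\mathbf u(\alpha_i)=\mathbf X_i$.

2. **Computing Layer:** Each honest worker evaluates $f$ once, at its real input.

3. **Decoding Layer:** Let $\mathcal F$ be the set of worker points that reply, and let $t=\lfloor A/n\rfloor$. The master minimizes
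$$\sum_{\mathcal F}|e\,p\,y-\Phi a_2|^2,\qquad e:=p\Phi a_1,\tag{4}$$
over real polynomial vectors with $\deg a_1\le t$ and $\deg a_2\le t+J+2q$, where the coefficients of $a_1$ have Euclidean norm $1$. It discards the $n(t+q)$ points of $\mathcal F$ where $|e|$ is smallest. It fits $\Phi\hat g$, with $\deg\hat g\le J$, to the remaining replies by least squares. For the input in row $v$ of $\mathbf X_i$, it outputs $(\Phi\hat g)(v,\alpha_i)$.

The draw is *regular* if every sample from (2) equals $x$ and every mask entry is at most $1/\zeta$ in modulus. By a union bound,
$$\Pr(\text{irregular})\le C(K+n\ell)d\zeta.\tag{5}$$
On an irregular draw, the master still sends the coded points, but it ignores the replies and outputs $0$. The workers are not told which case occurred.

### 3.1 Objective

We use a worst-case form of the mean squared loss of [1]. For a function class $\mathcal C$, let
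$$\mathcal R(\mathcal C):=\sup_{\mathbf x_1,\dots,\mathbf x_K}\ \mathbb E\Big[\sup_{f\in\mathcal C,\ \text{faults}}\ \frac1K\sum_{k=1}^K\big|\hat f_k-f(\mathbf x_k)\big|^2\Big].\tag{6}$$
The expectation is over the master's randomness and includes irregular draws. As in `LCC`, one encoding must serve all functions in the class. Let $\mathcal R^*_\eta(\mathcal C)$ be the infimum of (6) over all $T$-private schemes, whether or not they have the form (3).

## 4 Main Results

Put $\Lambda:=(2n)^m$, and write $a\lesssim b$ for $a\le\Lambda^Cb$. When $m$ is bounded, such a factor is polynomial in $N$.

**Decoder Design:** A nonzero function in $\mathcal L_J$ has at most $nJ$ zeros, so any $nJ+1$ of its values determine it. Expansion makes this count numerically stable.

**Proposition 1 (Stable interpolation).** *If $h\in\mathcal L_J$ and $\mathcal F$ is any set of more than $nJ$ worker points, then*
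$$\max_{v\in[n],\,|z|=1}|h(v,z)|\lesssim\max_{\mathcal F}|h| .$$

**Proposition 2 (Stable error correction).** *Let $N_0>n(J+3q)$, and let $g$ be a real polynomial vector of degree at most $J$. If all but $A$ of the replies are within $\eta$ of $\Phi g$, then $\|\hat g-g\|\lesssim\eta$.*

See Appendices B.1 and B.2 for the proofs.

**Encoder Design:** A rare irregular event cannot be avoided with a fixed linear decoder. Indeed, if a fixed linear rule always recovered $\mathbf x$ from bounded shares, the means of the individual shares would reveal $\mathbf x$. Allowing such an event is enough to remove all leakage.

**Proposition 3 (Perfect privacy).** *There is an absolute constant $C_0$ with the following property. Suppose that $q+T/n\le\ell<m$ and*
$$\sum_{i=1}^b|\psi_i(\beta_j)|\le\Lambda^{-C_0}\zeta\,|\omega(\beta_j)|\qquad\text{for all }j\in[m].\tag{7}$$
*Then the scheme is $T$-private.*

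The proof is in Appendix B.3. We next choose $\psi_i$ so that $\mathbf u$ stays in the domain of $f$ on a large part of $\Sigma$. This gives the main upper bound, proved in Appendix B.4.

**Theorem 1 (Analytic functions).** *For each $\rho\in(0,1]$ there is a constant $C_\rho$ with the following property. Let $0<\epsilon\le1$, and suppose that*
$$N_0\ge C_\rho(K+T)\log\frac2\epsilon,\qquad\log\frac1\eta\ge C_\rho\log\frac2\epsilon\,\Big(\frac N{N_0}\log\frac2\epsilon\,\log N+\log d\Big).$$
*Then a $T$-private scheme of the form in Section 3 has $\mathcal R(\mathcal A_\rho)\le\epsilon^2$.*

**Convergence Rate:** The next theorem applies to every scheme. Its proof is in Appendix B.5.

**Theorem 2 (Lower bounds).** *Let $d\ge C(N+K)$, $\rho\in(0,1]$ and $0<\eta\le1$. Then*
$$\mathcal R_0^*(\mathcal A_\rho)\ge c\exp\Big(-\frac{CN_0}{K+T}\Big)\qquad\text{and}\qquad\mathcal R_\eta^*(\mathcal A_\rho)\ge c\,\eta^{C/\log d}.$$

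**Corollary 1 (Optimal rate).** *For $d\ge C(N+K)$,*
$$c\exp\Big(-C\,\frac{N-S-2A}{K+T}\Big)\le\mathcal R_0^*(\mathcal A_\rho)\le4\exp\Big(-c_\rho\,\frac{N-S-2A}{K+T}\Big).$$

For the upper bound, take $\epsilon=2\exp(-N_0/(C_\rho(K+T)))$ in Theorem 1, or output $0$ if this exceeds $1$.

Thus, for small $\epsilon$ and large $d$, the optimal number of workers is
$$S+2A+\Theta_\rho\big((K+T)\log(1/\epsilon)\big).$$
This is (1) with $\log(1/\epsilon)$ in the role of the degree. When $N_0=\Omega(N)$, the precision in Theorem 1 is within a factor $\mathcal O_\rho(\log(1/\epsilon))$ of the lower bound $\Omega(\log(1/\epsilon)\log d)$.

**Polynomial Computation:** For polynomials we also recover the leading constant of (1). The proof is in Appendix B.6.

**Theorem 3 (Real polynomials).** *Let $D\ge1$ and $\gamma,\kappa\in(0,1)$. Suppose that $\gamma N\ge CD$ and*
$$(1-\gamma)N\ge D(K+T)+S+2A .$$
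*Then there is a $T$-private scheme such that, with probability at least $1-\kappa$, for every polynomial $f$ of degree at most $D$ and every fault pattern,*
$$\max_k|\hat f_k-f(\mathbf x_k)|\le\big(N^{D/\gamma}d/\kappa\big)^{CD/\gamma}\,\eta .$$

**Necessary Smoothness:** Let $M=(M_j)_{j\ge0}$ be a log-convex sequence with $M_0=M_1=1$. Let $\mathcal C_M$ be the class of smooth functions whose $j$-th derivative has multilinear operator norm at most $j!M_j$ on $\mathbb B$, for every $j\ge0$. The class is *quasi-analytic* if
$$\sum_j\frac{M_j}{(j+1)M_{j+1}}=\infty .$$

**Theorem 4 (Dichotomy).**

*(i) If $\mathcal C_M$ is quasi-analytic, then for all $K,T,S,A$ and $\epsilon>0$ there is an $N$ such that $\mathcal R_0^*(\mathcal C_M)\le\epsilon^2$ in every dimension.*

*(ii) Otherwise, $\mathcal R_0^*(\mathcal C_M)\ge c_M>0$ whenever $N\le\frac12e^{d/8}$, even for $K=T=1$ and $S=A=0$. The same holds for the class of functions whose value, gradient and Hessian have norm at most $1$, and for single ReLU neurons.*

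The proof is in Appendix B.7.

**Computational Complexity:** The matrices $\Phi(\beta_j)$ and $\Phi(\alpha_i)$ depend on neither the data nor $f$, and are given by a geometrically convergent series. Once they are stored, encoding in Theorems 1 and 3 takes $\mathcal O(N^2d)$ arithmetic operations. Decoding one output coordinate takes a constant number of singular value and least-squares computations of size $\mathcal O(N)$.

## 5 Related Work

Berrut coded computing [5] and `LeTCC` [1, 2] handle general functions in the presence of stragglers. The adversarial extension [3] has loss $\mathcal O((A/N)^{6/5})$. These schemes are not private. They cover a larger class than $\mathcal A_\rho$, and Theorem 4 shows that privacy for that class costs exponentially many workers.

The closest private scheme for general functions is that of Martínez-Luaña et al. [7], which adds Gaussian masks to the Berrut encoder and bounds the resulting positive leakage. Analog `LCC` [6] and its successors [8, 9] treat polynomials and matrix products, also with positive leakage. Hu and Cadambe [10] give privacy–accuracy trade-offs for products under differential privacy. The stable polynomial codes of [11, 12] have condition number bounds $N^{\mathcal O(S)}$.

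Our construction uses several earlier ideas.

- Hiding a query on a random curve is due to Beaver and Feigenbaum [13], and packing many secrets into one curve to Franklin and Yung [14]. Aaronson and Arkhipov [15] extrapolate a polynomial from nearly random continuous queries.
- Codes and secret sharing from curves of high genus are due to Goppa [16] and to Chen and Cramer [17]. Equation (4) is a least-squares form of the error-locator decoder for such codes [18].
- Surfaces modeled on expander graphs go back to Buser [19].
- Vatedka, Kashyap and Thangaraj [20] obtained perfect secrecy in a relay problem from compactly supported characteristic functions. Perfect secrecy with imperfect reconstruction is studied in [21].

## 6 Conclusions and Future Work

We determined the optimal rate of perfectly private coded computing for analytic functions, and the smoothness needed for any dimension-free guarantee. Several questions remain.

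- The precision bounds differ by a factor $\log(1/\epsilon)$.
- The lower bound on workers uses the uniformity in $f$ required by (6). It would be of interest to prove it for a function fixed before encoding.
- Our constants are large, and $C_\rho$ is exponential in $1/\rho$. We also assume exact sampling and arithmetic at the master. A practical implementation would need further work.

## Appendix A: Preliminaries

### A.1 A basis for functions on the surface

**Lemma 1.** *For a small enough absolute constant $\tau$, there is an invertible matrix function $\Phi$, holomorphic off the slits and real at real points, such that:*

*(i) $\|\Phi(z)^{\pm1}-I\|\le1/(2|z|)$ for $|z|\ge1$.*

*(ii) If $g$ is a holomorphic vector on $|z|<R$, then $p\Phi g$ and $p\Phi^{-\top}g$ are holomorphic on $\Sigma_R$.*

*(iii) If $h$ is holomorphic on $\Sigma_R$, then $\Phi^{-1}h$ extends holomorphically to $|z|<R$.*

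*Proof.* Define
$$E_i(z):=\frac{I+\sigma_i}2+\frac{I-\sigma_i}2\sqrt{\frac{z-c_i-\tau}{z-c_i+\tau}},$$
where the root is cut along slit $i$ and tends to $1$ at infinity. The root changes sign across the slit. Hence the boundary values of $E_i$ on the two sides differ by the factor $\sigma_i$, and so do those of $E_i^{-1}$. Choose $\tau$ so that $\|I-E_i^{-1}\|\le1/(15r)$ for $|z-c_i|\ge s$.

Let $\Omega$ be the sphere with the discs $|z-c_i|\le s$ removed. For $G$ holomorphic on the annulus $s<|z-c_i|<4s$, let $[G]_i$ be the principal part of its Laurent series. By Cauchy's formula, the regular part has norm at most $2\sup\|G\|$ on $|z-c_i|\le2s$. The maximum principle then gives $\|[G]_i\|\le3\sup\|G\|$ on $|z-c_i|>s$. Therefore
$$\mathcal TG:=\sum_{i=1}^r[(I-E_i^{-1})G]_i$$
defines an operator of norm at most $1/5$ on bounded holomorphic matrix functions on $\Omega$.

Set $\Phi:=\sum_{j\ge0}\mathcal T^jI$. Then $\Phi$ is real at real points and $\Phi(\infty)=I$. On $\Omega$ we have $\|\Phi-I\|\le1/4$ and $\|\Phi^{-1}-I\|\le1/3$. The Schwarz lemma on $|z|>1/2$ gives (i).

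Since $\Phi=I+\mathcal T\Phi$, we have $[\Phi]_i=[(I-E_i^{-1})\Phi]_i$. Thus $H_i:=E_i^{-1}\Phi$ has no principal part and extends to the disc $|z-c_i|<4s$. By the maximum principle $\|H_i-I\|\le1/3$ there, so $H_i$ is invertible. We continue $\Phi$ into the slit disc as $E_iH_i$.

Now $p\Phi g=pE_iH_ig$ and $p\Phi^{-\top}g=pE_i^{-1}H_i^{-\top}g$ obey the gluing rule and are bounded near the ends of the slit. This proves (ii). For (iii), $E_i^{-1}h$ has no jump across the slit. At its ends it grows at most like an inverse square root, so these singularities are removable. ∎

Comparing growth at infinity gives two consequences. Every $h\in\mathcal L_J$ equals $\Phi g$ for a polynomial vector $g$ of degree at most $J$. Conversely, if $\deg g\le J$, then $p\Phi g$ and $p\Phi^{-\top}g$ lie in $\mathcal L_{J+q}$.

### A.2 Potentials on the surface

Let $\mu_v$ be the uniform probability measure on the circle $|z|=1$ of sheet $v$. Let $\Gamma$ be the union of these circles, and put $\mu:=\frac1n\sum_v\mu_v$. We normalize the distributional Laplacian by $\Delta\log|z|=\delta_0$.

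**Lemma 2.** *There are $1\le L\le C\log2n$ and continuous functions $\chi_v\ge0$ on $\Sigma$ such that*
$$\Delta\chi_v=\mu-\mu_v,\qquad\int\chi_v\,d\mu=\frac Ln,\qquad\sum_v\chi_v\equiv L,\qquad\sum_{w\in[n]}\sup_{|z|\ge1}\chi_v(w,z)\le6L .$$

*Proof.* **Step 1: a mixing operator.** Given a continuous function $\varphi$ on $\Gamma$, extend it harmonically to the region $|z|>1$ of each sheet, including infinity. Use its values on $|z|=2$ as boundary data for the Dirichlet problem on $\Sigma_2$. Let $P\varphi$ be the restriction of the solution to $\Gamma$.

The operator $P$ is positive and fixes constants. It also preserves the $\mu$-mean. Indeed, the sum of the branches of a harmonic function on $\Sigma_2$ is harmonic on $|z|<2$, so the mean value property applies to both extensions.

There is an absolute $c\in(0,1)$ such that, for $\varphi\ge0$,
$$P\varphi(a)\ge c\,P\varphi(a')\tag{8}$$
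whenever $a,a'\in\Gamma$ lie on the same sheet or on adjacent sheets. To see this, join them by a path that crosses at most one slit. Its projection can be chosen to have bounded length and to keep a fixed distance from the ends of the slits and from $|z|=2$. Harnack's inequality on a bounded number of lifted discs gives (8).

Define $(Q\varphi)(v,z):=\sum_wW_{vw}\int\varphi\,d\mu_w$. By (8), the operator $P':=(P-cQP)/(1-c)$ is positive. It fixes constants and preserves the mean, so it is a contraction on $L^2(\mu)$ by Jensen's inequality. The same is true of $P$. On functions of mean zero, $P=cQP+(1-c)P'$ therefore has norm at most $\lambda_1:=1-c+c\lambda_0<1$.

Inequality (8) and positivity also give $\|P\varphi\|_\infty\le(n/c)\|\varphi\|_{L^1(\mu)}$ for all $\varphi$. For $\varphi\ge0$ of mean $1$, we obtain $\|P^t\varphi-1\|_\infty\le(n/c)^2\lambda_1^{t-2}$. So for some integer $2\le t\le C\log2n$,
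$$P^t\varphi\ge\frac12\int\varphi\,d\mu\qquad\text{for all }\varphi\ge0.\tag{9}$$

**Step 2: the potentials.** Put $L:=2t$. Since $\mu-\mu_v$ has total mass zero, the equation $\Delta\chi_v=\mu-\mu_v$ has a unique solution with $\int\chi_v\,d\mu=L/n$. It is continuous, because near $\Gamma$ it differs from a multiple of $\log^+|z|$ by a harmonic function. The sum $\sum_v\chi_v$ is harmonic on $\Sigma$, so it equals the constant $L$.

Let $\varphi:=n(\chi_v-\min\chi_v)$. This function is harmonic off $\Gamma$, so it vanishes at some point of $\Gamma$. On $\Sigma_2$ we have $\Delta\log^+|z|=n\mu$, so $\varphi-\log^+|z|$ is superharmonic there. Hence $\varphi\ge P\varphi-\log2$ on $\Gamma$. Iterating $t$ times and applying (9) at the zero of $\varphi$ gives
$$L-n\min\chi_v=\int\varphi\,d\mu\le2t\log2\le L .$$
Thus $\chi_v\ge0$.

Finally, on the region $|z|>1/2$ of sheet $w$, including infinity, the function
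$$\chi_v+(\delta_{vw}-1/n)\log^+(1/|z|)+1/n$$
is harmonic and nonnegative. Harnack's inequality bounds it on $|z|\ge1$ by $3(\int\chi_v\,d\mu_w+1/n)$. The sum of these bounds over $w$ is $3(L+1)\le6L$. ∎

## Appendix B: Proof of Theorems

### B.1 Proof of Proposition 1

Normalize $\max_\Gamma|h|=1$, and note that $J<m$. Define
$$h_v(w):=w^Jh(v,1/w),\qquad U_v:=\int\log|h|\,d\mu_v .$$
Each $h_v$ is holomorphic on $|w|<2$. By the maximum principle, $|h_v|\le1$ on $|w|\le1$. Also $|h|\le1$ on $\Sigma_1$, so $|h_v|\le2^J$ on $|w|<2$.

**Step 1: some $U_v$ is large.** Take a sheet $v$ on which the maximum over $\Gamma$ is attained, and put $M(t):=\max_{|w|=t}|2^{-J}h_v|$. Then
$$-J\log2=\log M(1)\overset{(a)}\le\tfrac12\log M(1/2)\overset{(b)}\le\tfrac16(U_v-J\log2).$$
Here (a) is the three-circles theorem with radii $1/2,1,2$. Step (b) holds because $\log|2^{-J}h_v|$ is subharmonic and nonpositive, and the Poisson kernel is at least $1/3$ on $|w|=1/2$. Hence $\max_vU_v\ge-5J\log2\ge-4m$.

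**Step 2: comparison between sheets.** Let $\mathcal Z$ be the multiset of finite zeros of $h$, together with the point $(v,\infty)$ counted with the order of $h_v$ at $0$, for each $v$. It has exactly $nJ$ elements, and
$$\Delta(\log|h|-J\log^+|z|)=\sum_{a\in\mathcal Z}\delta_a-nJ\mu .$$
Green's identity with $\chi_v$ gives
$$\frac1n\sum_{v'}U_{v'}-U_v=\sum_{a\in\mathcal Z}\chi_v(a)-JL .$$
So $U_v+\sum_{a\in\mathcal Z}\chi_v(a)$ does not depend on $v$. By Step 1 and $\chi_v\ge0$,
$$U_v\ge-4m-\sum_{a\in\mathcal Z}\chi_v(a)\qquad\text{for every }v.\tag{10}$$

**Step 3: a sheet with more samples than zeros.** Let $m_v\le m$ be the number of points of $\mathcal F$ on sheet $v$. Let $n_v$ be the number of zeros of $h_v$ in $|w|<1$. The set $\mathcal V:=\{v:m_v>n_v\}$ is nonempty, since $|\mathcal F|>nJ$.

On each sheet, mark $\min(m_v,n_v)$ of these $n_v$ zeros. The number of unmarked elements of $\mathcal Z$ is
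$$nJ-\sum_v\min(m_v,n_v)<\sum_{v\in\mathcal V}(m_v-n_v)\le m|\mathcal V| .$$
Because $\sum_v\chi_v\equiv L$, there is a $v\in\mathcal V$ for which the unmarked elements contribute at most $mL$ to the sum in (10). The marked elements contribute at most $6mL$ by Lemma 2. For this sheet, $U_v\ge-11mL$.

**Step 4: a large sample on that sheet.** Factor $h_v=BO$, where $B$ is the Blaschke product of the $n_v$ zeros in the unit disc. Then $O$ has no zeros in that disc, $|O|\le1$ there, and $\log|O(0)|=U_v$ by Jensen's formula. Harnack's inequality gives $|O|\ge e^{3U_v}$ on $|w|\le1/2$.

Let $\Pi$ be the monic polynomial with the same zeros as $B$. Then $|B|\ge(2/3)^{n_v}|\Pi|$ on $|w|\le1/2$. Choose $n_v+1$ points of $\mathcal F$ on this sheet, with coordinates $w_0<\dots<w_{n_v}$ in $[1/3,1/2]$. They satisfy $|w_i-w_j|\ge|i-j|/(9m)$. Lagrange's formula for the leading coefficient gives
$$1=\Big|\sum_i\frac{\Pi(w_i)}{\prod_{j\ne i}(w_i-w_j)}\Big|\le\frac{(18m)^{n_v}}{n_v!}\max_i|\Pi(w_i)|\le e^{27m}\max_i|B(w_i)| .$$
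At these points $|h|\ge|h_v|$. Therefore $\max_{\mathcal F}|h|\ge e^{-33mL-27m}\ge\Lambda^{-C}$. ∎

Apply Proposition 1 to $p\Phi g$ and $p\Phi^{-\top}g$, and use Lemma 1(i) and Cauchy's estimate on $|z|=1$. For $\deg g\le J$ and $|\mathcal F|>n(J+q)$, this gives
$$\|g\|\lesssim\max_{\mathcal F}|\Phi g|\qquad\text{and}\qquad\|g\|\lesssim\max_{\mathcal F}|\Phi^{-\top}g|.\tag{11}$$
Conversely, if $\deg g<m$, then $|\Phi g|$ and $|\Phi^{-\top}g|$ are $\lesssim\|g\|$ at every worker point. Also, $1\le|p|\le4^q$ at these points.

### B.2 Proof of Proposition 2

Put $h:=\Phi g$, so that $ph\in\mathcal L_{J+q}$. Since $nt\le A$,
$$n(t+J+3q)<N-S-A.\tag{12}$$
In particular, all polynomial vectors below have degree less than $m$.

The vector $a_1$ has $n(t+1)>A$ coefficients. So some normalized choice makes $e$ vanish at all false replies. For that choice $e\,ph\in\mathcal L_{t+J+2q}$, and we may take $\Phi a_2=e\,ph$. The minimum of (4) is therefore $\lesssim\eta^2$.

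Now let $(a_1,a_2)$ be a minimizer, so that $|e\,p\,y-\Phi a_2|\lesssim\eta$ on $\mathcal F$. Write $e\,ph-\Phi a_2=\Phi g'$, with $\deg g'\le t+J+2q$. We have $|\Phi g'|\lesssim\eta$ at the honest replies, of which there are at least $N-S-A$. By (11) and (12), $\|g'\|\lesssim\eta$. Consequently
$$|e|\,|y-h|\lesssim\eta\qquad\text{on all of }\mathcal F .$$

By (11) applied to $a_1$, any $n(t+q)+1$ worker points include one where $|e|\ge\Lambda^{-C}$. So $|e|\ge\Lambda^{-C}$ at every point that is kept, and $|y-h|\lesssim\eta$ there. By (12), more than $n(J+q)$ points are kept. The least-squares residual of $\hat g$ is at most that of $g$, so $|\Phi(\hat g-g)|\lesssim\eta$ at these points. A final application of (11) completes the proof. ∎

### B.3 Proof of Proposition 3

The projection onto $\mathbb B$ acts on each coded point separately, so we may ignore it. The $d$ columns of (3) are independent, so it suffices to treat one column $u$. Let $\xi=(\xi_{v,j})$ be real and supported on at most $T$ worker points. We show that the characteristic function of the values $u(v,\beta_j)$, evaluated at $\xi$, does not depend on the data.

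Put $\xi'_j:=\omega(\beta_j)(\xi_{v,j})_{v\in[n]}$. In the sum $\sum\xi_{v,j}u(v,\beta_j)$, the coefficient vector of the $i$-th mask is
$$s_i:=\sum_{j=1}^m\beta_j^i\,\Phi(\beta_j)^\top\xi'_j .$$
Each mask entry has characteristic function $t\mapsto(1-|t|)_+$. If $\|s_i\|_\infty>1$ for some $i<\ell$, then the characteristic function at $\xi$ is zero for all data. We may thus assume that $\|s_i\|_\infty\le1$ for all $i<\ell$.

**The vectors $\xi'_j$ are bounded.** Let $o(z):=\prod_j(z-\beta_j)$, and define the polynomial vector
$$g(z):=o(z)\sum_{j=1}^m\frac{\Phi(\beta_j)^\top\xi'_j}{z-\beta_j}.$$
For large $|z|$ it equals $o(z)\sum_{i\ge0}s_iz^{-i-1}$. Its coefficients of degrees $m-\ell,\dots,m-1$ involve only $s_0,\dots,s_{\ell-1}$, so they are at most $4^m$. Write $g=g_1+g_2$, with $\|g_1\|\le4^m$ and $\deg g_2\le m-1-\ell$. We have
$$\Phi(\beta_j)^{-\top}g(\beta_j)=o'(\beta_j)\,\xi'_j.\tag{13}$$

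So $\Phi^{-\top}g$ vanishes at the worker points outside the support of $\xi$, and $|\Phi^{-\top}g_2|\lesssim1$ there. The number of these points is at least $N-T>n(m-1-\ell+q)$. By (11), $\|g_2\|\lesssim1$, and hence $\|g\|\lesssim1$. Moreover,
$$|o'(\beta_j)|=\frac{(j-1)!\,(m-j)!}{m^{m-1}}\ge(2e)^{-m}.$$
Equation (13) now gives $\sum_j\|\xi'_j\|_1\lesssim1$.

**The data are invisible at these frequencies.** By (7) and Lemma 1(i), the coefficient of each randomized data entry in $\sum\xi_{v,j}u(v,\beta_j)$ has modulus at most
$$4\Lambda^{-C_0}\zeta\sum_j\|\xi'_j\|_1\le\zeta,$$
if $C_0$ is large enough. At a frequency $|t|\le\zeta$, the first three terms inside the parentheses of (2) have total Fourier transform
$$e^{\mathrm itx}+1-e^{\mathrm itx}=1 .$$
The last term does not involve $x$. Hence the characteristic function of $\nu_x$ on $[-\zeta,\zeta]$ is independent of $x$. All entries are sampled independently, so the claim follows. ∎

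### B.4 Proof of Theorem 1

**Parameters.** Put $a:=\rho/4$, and define
$$\Theta(w):=a\operatorname{artanh}\big(w\tanh(1/a)\big),\qquad w_0:=\frac{\tanh(1+1/a)}{\tanh(1/a)}\in(1,2).$$
Then $\Theta(0)=0$ and $\Theta(1)=1$. On $|w|\le w_0$ we have $|\Theta|\le1+a$ and $|\operatorname{Im}\Theta|\le\pi a/4$. Thus $\Theta(w)$ is within $\rho/2$ of $[-1,1]$ there, and $|\Theta(w)|\le2|w|$ by the Schwarz lemma.

Let $b=1$, $\ell=q+1$ and $\lambda:=w_0^{1/(2q+2\ell)}\in(1,2)$. Choose $J=\mathcal O_\rho(\log(2/\epsilon))$ with $4\sum_{j>J}\lambda^{-j}\le\epsilon/4$. Set
$$n:=\Big\lfloor\frac{N_0}{J+3q+1}\Big\rfloor,\qquad m:=\lfloor N/n\rfloor .$$
For large $C_\rho$ we have $n\ge K+T$. We use $nm$ workers and send $\mathbf 0$ to the others. Fewer than $n$ workers are dropped, so $nm-S-2A>n(J+3q)$. In particular, $m>J+3q$ and $\Lambda\ge2^J\ge1/\epsilon$.

Take $\zeta:=c\epsilon^2/(nd)$, so that (5) is at most $\epsilon^2/2$. Let $\alpha_1=\alpha:=(\Lambda d)^{C_1}$, where $C_1$ is large in terms of $\rho$, and let $R:=\lambda\alpha$. Define
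$$\psi_1(z):=\Theta\Big(\frac{z^\ell p(z)}{\alpha^\ell p(\alpha)}\Big),\qquad\omega(z):=\alpha^{1/2-q-\ell}\Big(1-\frac z\alpha\Big)p(z).\tag{14}$$
For $|z|\le R$, the argument of $\Theta$ has modulus at most
$$\lambda^\ell\Big(\frac{\lambda\alpha+1/2}{\alpha-1/2}\Big)^q\le w_0 .$$
So $\psi_1$ is holomorphic there. It is divisible by $p$ because $\Theta(0)=0$.

**Privacy.** At each $\beta_j$ we have $|\psi_1|\le C\alpha^{-q-\ell}$ and $|\omega|\ge\frac12\alpha^{1/2-q-\ell}$. Hence (7) holds for large $C_1$, and Proposition 3 applies.

**Range of the encoder.** Consider a regular draw, and put $\mathbf x_v=\mathbf 0$ for $v>K$. By Lemma 1(ii), $\mathbf u$ is holomorphic on $\Sigma_R$. For $1\le|z|\le R$,
$$|\psi_1(z)|\le C|z|/\alpha,\qquad\|\Phi(z)\Phi(\alpha)^{-1}-I\|\le C/|z| .$$
Each row of a mask has norm at most $\sqrt d/\zeta$. Therefore
$$\|\mathbf u(v,z)-\psi_1(z)\mathbf x_v\|_2\le\frac C\alpha+\frac{C\sqrt d}{\zeta\sqrt\alpha}<\frac\rho4 .$$
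So $\mathbf u(v,z)\in\mathbb B_\rho$ on this region. For $1\le|z|\le3$, the same estimates give $\|\mathbf u(v,z)\|_2<\rho/2$. The maximum principle extends this bound to $\Sigma_1$. Thus $\mathbf u$ maps $\Sigma_R$ into $\mathbb B_\rho$, and the projection does not alter the coded points.

**Accuracy.** For $f\in\mathcal A_\rho$, the function $h:=f\circ\mathbf u$ is holomorphic and bounded by $1$ on $\Sigma_R$. It satisfies $h(k,\alpha)=f(\mathbf x_k)$. By Lemma 1 and Cauchy's estimate,
$$h=\Phi\sum_{j\ge0}g_jz^j,\qquad\|g_j\|_\infty\le2R^{-j},$$
with real coefficient vectors $g_j$. Let $g$ be the truncation of the series at degree $J$. Then $|h-\Phi g|\le8(3/\alpha)^{J+1}$ at the worker points, and $|h-\Phi g|\le\epsilon/4$ at $z=\alpha$. Hence
$$|\hat f_k-f(\mathbf x_k)|\overset{(a)}\le\frac\epsilon4+2(J+1)\alpha^J\Lambda^C\big(\eta+8(3/\alpha)^{J+1}\big)\overset{(b)}\le\frac\epsilon4+\frac{\Lambda^{C'}}\alpha\overset{(c)}\le\frac\epsilon2 .$$
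Here (a) is Proposition 2. Step (b) holds if $\eta\le\alpha^{-J-1}$, since $J<m$. Step (c) holds for large $C_1$.

The assumption on $\eta$ implies $\eta\le\alpha^{-J-1}$, because
$$\log\alpha=C_1(m\log2n+\log d),\qquad m=\mathcal O_\rho\Big(\frac N{N_0}\log\frac2\epsilon\Big).$$
An irregular draw has loss at most $1$. Therefore $\mathcal R(\mathcal A_\rho)\le\epsilon^2/4+\epsilon^2/2\le\epsilon^2$. ∎

### B.5 Proof of Theorem 2

**Two indistinguishable functions.** Fix the data and the master's randomness. Suppose that $f$ is in the class and $|f(\tilde{\mathbf x}_j)|\le\eta$ for all $j\le N_0$. Then $f$ and the zero function can produce identical replies. The first $N_0$ workers return $0$, and $S$ others straggle. Of the remaining $2A$ workers, half return $0$ and half return the value of $f$. So the inner supremum in (6) is at least
$$\frac1{4K}\sum_kf(\mathbf x_k)^2.\tag{15}$$

**Random data.** Let $\mathbf x_1,\dots,\mathbf x_K$ be a uniformly random orthonormal system. By privacy, any $T$ coded points are jointly independent of it. For a set $G$ of workers, let $P_G$ be the orthogonal projection onto the span of their coded points.

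For a uniform unit vector $\mathbf x$ and a fixed unit vector $\mathbf e$, we have [23, Lemma 2.2]
$$\Pr(\langle\mathbf x,\mathbf e\rangle\ge t)\le e^{-dt^2/2}.\tag{16}$$
Since $d\ge C(N+K)$, with probability at least $3/4$,
$$\|P_{\{j\}}\mathbf x_k\|_2\le d^{-1/4}\qquad\text{for all }j\in[N],\ k\in[K].\tag{17}$$
Below, $\langle\cdot,\cdot\rangle$ is extended bilinearly to $\mathbb C^d$. On $\mathbb B_\rho$ we have $\|\mathbf z\|_2<2$, and so $\sum_k|\langle\mathbf x_k,\mathbf z\rangle/2|^2\le1$.

**Precision.** Let $D:=\lceil4\log(1/\eta)/\log d\rceil$, and put
$$f(\mathbf z):=\sum_k\big(\langle\mathbf x_k,\mathbf z\rangle/2\big)^{D+2}.$$
Then $f\in\mathcal A_\rho$ and $f(\mathbf x_k)=2^{-D-2}$. Under (17), $|f|\le d^{-D/4}\le\eta$ at every coded point. The second bound follows from (15).

**Number of workers.** Call a set $G\subseteq[N_0]$ *$k$-good* if $\|P_G\mathbf x_k\|_2^2\le1/2$. Subsets of $k$-good sets are $k$-good. Let $\mathcal G_k$ be a smallest cover of $[N_0]$ by $k$-good sets, and let $r_k$ be its size. Put $r_k=\infty$ if there is no such cover. Define
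$$f(\mathbf z):=\sum_{k:\,r_k<\infty}\Big(\frac{\langle\mathbf x_k,\mathbf z\rangle}2\Big)^2\prod_{G\in\mathcal G_k}\frac{\langle\mathbf x_k-P_G\mathbf x_k,\mathbf z\rangle}2 .$$
This function lies in $\mathcal A_\rho$, vanishes at the first $N_0$ coded points, and satisfies $f(\mathbf x_k)\ge4^{-r_k-1}$. By (15),
$$\mathcal R(\mathcal A_\rho)\ge\frac1{64K}\sum_k\mathbb E\big[16^{-r_k}\big].\tag{18}$$
We bound $r_k$ in two ways.

*In terms of $T$.* Partition $[N_0]$ into $\lceil N_0/T\rceil$ fixed sets of size at most $T$. Each such set satisfies $\mathbb E\|P_G\mathbf x_k\|_2^2\le|G|/d$, by independence. With probability at least $1-2N_0/d\ge1/2$ they are all $k$-good, and then $r_k\le\lceil N_0/T\rceil$.

*In terms of $K$.* Suppose that $K\ge8$, and put $s:=\lfloor K/8\rfloor$. Fix an outcome satisfying (17), so that all singletons are good. Let $G$ consist of $s$ independent uniform draws from $[N_0]$. Since $\sum_k\|P_G\mathbf x_k\|_2^2\le s$, at least half of the indices $k$ satisfy $\mathbb E_G\|P_G\mathbf x_k\|_2^2\le1/4$. Fix such a $k$. Then $G$ is $k$-good with probability at least $1/2$.

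Scan the $s$ draws in order, adding each to a current set. If a draw would make that set fail to be $k$-good, close the set, make the draw a singleton, and start again with an empty set. Each new run uses fresh draws, so it lasts to the end with probability at least $1/2$. The expected number of restarts is at most $1$. Hence the expected number of sets used is at most $3$.

It follows that $N_0$ independent draws can be covered by at most $3\lceil N_0/s\rceil$ good sets in expectation. These draws contain at least $(1-1/e)N_0$ distinct indices in expectation. So with probability at least $1/4$ they contain at least $\lceil N_0/2\rceil$ distinct indices. Given this event, the first $\lceil N_0/2\rceil$ distinct indices form a uniformly random subset of that size.

Such a subset is therefore covered by at most $12\lceil N_0/s\rceil$ good sets in expectation. The set $[N_0]$ is a union of two subsets with this distribution. Hence $r_k\le24\lceil N_0/s\rceil$.

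Use the first estimate in (18) if $K<8$ or $K\le T$, and the second otherwise. This proves the first bound. ∎

### B.6 Proof of Theorem 3

Set
$$n:=\Big\lfloor\frac{\gamma N}{6qD}\Big\rfloor,\quad m:=\lfloor N/n\rfloor,\quad b:=\lceil K/n\rceil,\quad\ell:=q+\lceil T/n\rceil,\quad J:=D(q+b+\ell-1).$$
Then $n\ge1$ and $m\le12qD/\gamma$. Since $q\ge2$,
$$n(J+3q+1)\le D(K+T)+nD(5q+2)\le N_0 .$$
So the hypothesis of Proposition 2 holds for the $nm$ workers that we use, and $b,\ell,J<m$. As before, the other workers receive $\mathbf 0$.

Take $\zeta:=c\kappa/(Nd)$, so that (5) is at most $\kappa$. Let $\alpha:=(\Lambda d/\kappa)^{C_1}$ for a large absolute constant $C_1$. Put $\alpha_i:=i\alpha$, and define
$$\psi_i(z):=\frac{p(z)}{p(\alpha_i)}\prod_{j\ne i}\frac{z-\alpha_j}{\alpha_i-\alpha_j},\qquad\omega(z):=\frac{p(z)}{\sqrt\alpha}\prod_{i=1}^b\Big(1-\frac z{\alpha_i}\Big).$$
At each $\beta_j$,
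$$|\psi_i|\le\frac C\alpha\binom bi,\qquad\frac{2^{-b}}{\sqrt\alpha}\le|\omega|\le\frac C{\sqrt\alpha}.$$
Thus (7) holds for large $C_1$, and the scheme is $T$-private.

On a regular draw, every $\mathbf u(v,\beta_j)$ has norm $\lesssim\sqrt d/(\zeta\sqrt\alpha)$. For large $C_1$ it lies in $\mathbb B$, so the projection does nothing. The coordinates of $\mathbf u$ lie in $\mathcal L_{q+b+\ell-1}$. Hence $f\circ\mathbf u\in\mathcal L_J$, and $f\circ\mathbf u=\Phi g$ with $\deg g\le J$.

Proposition 2 gives $\|\hat g-g\|\lesssim\eta$. So every output has error $\lesssim(b\alpha)^J\eta$. This error is at most $(\Lambda d/\kappa)^{Cm}\eta$. The claim follows from $\Lambda\le N^m$ and $m\le12qD/\gamma$. ∎

### B.7 Proof of Theorem 4

We use the Denjoy–Carleman theorem [24, Theorems 1.3.5 and 1.3.8] in the following form. In the quasi-analytic case, a smooth function $\phi$ on $[0,1]$ with $|\phi^{(j)}|\le B^{j+1}j!M_j$ for all $j$ is zero if all its derivatives vanish at $0$. In the other case, every open interval supports a nonzero smooth function $\chi$ with $|\chi^{(j)}|\le j!M_j$ for all $j$.

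**(i)** Assume $\epsilon\le1$. Give each input its own $m$ workers and independent randomness. It then suffices to treat one input $\mathbf x$.

Use (3) with $n=b=1$, so that $\Phi=1$. Take $\ell=q+T<m$, $\alpha_1=\alpha$ and $\psi_1(z)=z^\ell p(z)/(\alpha^\ell p(\alpha))$, and take $\omega$ from (14). Choose $\zeta$ so that (5) is at most $\epsilon^2/2$. The ratio $|\psi_1(\beta_j)/\omega(\beta_j)|$ tends to $0$ as $\alpha\to\infty$. So the scheme is $T$-private for large $\alpha$.

On a regular draw, $\mathbf c(t):=\mathbf u(\alpha t)$ is a polynomial curve of degree at most $q+\ell$ with $\mathbf c(1)=\mathbf x$. Its data term has norm at most $t$ on $[0,1]$, and tends to $t^{q+\ell}\mathbf x$ as $\alpha\to\infty$. Its mask term is $1-t$ times a polynomial whose coefficients tend to $0$, uniformly over regular draws.

We may therefore fix $\alpha\ge m$, depending also on $d$ and $\zeta$, so that the scheme is private, $\mathbf c([0,1])\subseteq\mathbb B$, and $\|\mathbf c^{(j)}\|_2\le j!B^j$ on $[0,1]$ for all $j\ge1$. Here $B$ depends only on $T$.

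The decoder considers all $\tilde f\in\mathcal C_M$ that agree with all but $A$ of the replies. It outputs the midpoint of the range of the values $\tilde f(\mathbf x)$. For any such $\tilde f$, the function $\phi:=(f-\tilde f)\circ\mathbf c$ has at least $m-S-2A$ distinct zeros in $[0,3/m]$. Since $M_j$ is nondecreasing, Faà di Bruno's formula gives, for $j\ge1$,
$$|\phi^{(j)}|\le2\,j!\,B^j\sum_{i=1}^j\binom{j-1}{i-1}M_i\le2\,j!\,M_j(2B)^j .$$
These bounds, and $|\phi|\le2$, do not depend on $m$ or $d$.

Suppose that $|\phi(1)|>\epsilon/2$ occurs for arbitrarily large $m$, in any dimensions. By Arzelà–Ascoli, a subsequence of these functions converges together with all derivatives. By Rolle's theorem, every derivative of the limit vanishes at $0$. The limit is then zero, which is a contradiction. So for some $m$ independent of $d$, the error on regular draws is at most $\epsilon/2$, and the loss is at most $\epsilon^2$.

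**(ii)** Choose $\chi$ supported in $(1/2,3/2)$, with $\chi(1)\ne0$ and $|\chi^{(j)}|\le j!M_j$ for all $j$. Let all inputs equal one uniformly random unit vector $\mathbf x$, and put $f:=\chi(\langle\mathbf x,\cdot\rangle)\in\mathcal C_M$.

Each coded point is independent of $\mathbf x$. By (16), $f$ vanishes at all coded points with probability at least $1-Ne^{-d/8}\ge1/2$. By (15), the loss is at least $\chi(1)^2/8$. For the other two classes, use a suitably scaled smooth bump, or $\chi(t)=(t-1/2)_+$, in the same argument. ∎
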